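\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\sxdeg}{sxdeg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Nonnegativity of polynomials with two exceptional signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{14P10, 52A20, 90C22, 90C23, 03C64}
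\keywords{Nonnegativity, Newton simplex, SAGE, SONC, spectrahedral shadow,
conic lift}

\begin{document}

\begin{abstract}
Nonnegativity on the orthant has an exact conic formulation for polynomials
with one negative term, and for polynomials with Newton simplex whose
non-vertex terms are all negative. We show that two exceptional signs can rule
out every such formulation. The cone of bivariate quintics that are nonnegative
on $\R_+^2$, and in which only the two linear terms may be negative, has no
lift over any finite product of semidefinite, power and exponential cones. As
the degree grows, no finite list of further tame cones helps. We prove the
same for polynomials with Newton simplex and two positive non-vertex terms,
and over $\cA$-convex sets for a single such term. As a consequence, the size
of the linear matrix inequalities needed for $n$ variables and $k$ negative
terms is $2$ if $k=1$, is $k+1$ if $n=1$, and is infinite otherwise.
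\end{abstract}

\maketitle

\section{Introduction}

On the orthant $\R_+^n$, each term of a real polynomial has the sign of its
coefficient. We ask which sign patterns allow nonnegativity to be expressed by
a conic program. For disjoint finite sets $\cA,\cB\subseteq\N^n$ and
$X\subseteq\R_+^n$, let $P_X(\cA,\cB)$ be the convex cone of all polynomials
\[
 p=\sum_{\alpha\in\cA}c_\alpha x^\alpha+\sum_{\beta\in\cB}c_\beta x^\beta
 \qquad\text{with } c_\alpha\ge0,\quad c_\beta\le0,\quad p\ge0\text{ on }X .
\]
We omit the index when $X=\R_+^n$. Under the substitution $x_i=\exp(y_i)$,
these become cones of nonnegative signomials.

For dense polynomials on $\R^n$ the corresponding question is settled. Hilbert
\cite{Hi} determined the dimensions and degrees in which all nonnegative
polynomials are sums of squares. Scheiderer \cite{Sch} proved that in all other
cases the nonnegativity cone has no semidefinite description, even with
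auxiliary variables.

In the sparse setting, the SONC and SAGE certificates \cite{IdW,CS}, which come
from the AM/GM inequality, are exact for two basic classes. In the first class
there is only one negative term. In the second, $\cA$ is the vertex set of a
simplex containing $\cB$ \cite{IdW,MCW,Wa}. Further exactness results restrict
the relative position of $\cA$ and $\cB$ \cite{FdW,FFT}. Averkov, Ellwanger,
Theobald and de Wolff \cite{AETW} extended the second class to sets $X$ that
are \emph{$\cA$-convex}, and obtained a power cone program. For
$\cA=\{0,Ne_1,\dots,Ne_n\}$, their hypothesis holds whenever the image of $X$
under $x\mapsto(x_1^N,\dots,x_n^N)$ is convex. They ask how far the known
classes can be enlarged.

Their Example~2.1 shows that the decomposition behind these results can fail
with two negative terms. They observe that no second-order cone program handles
that example, but that linear matrix inequalities (LMIs) of size three do, by
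\cite{AS}. One may therefore hope that a few exceptional signs can always be
paid for with larger LMIs or with a few new types of cones.

\begin{example}\label{ex:intro}
With $r=x_1+x_2$, the quintic
\[
 (1-r)^2(6+r)^3=216-324r+18r^2+73r^3+16r^4+r^5
\]
is nonnegative on $\R_+^2$. Only two of its $21$ terms in $x_1,x_2$ are
negative. Is there a conic program that recognizes exactly the nonnegative
quintics with this sign pattern? We return to this in Example~\ref{ex:simplex}.
\end{example}

We say that a convex set has a \emph{$D$-lift} if it is a linear image of an
affine section of a cone
\[
 \mathbb S_+^r\times K_1\times\dots\times K_m ,\qquad K_i\subseteq\R^D .
\]
Here $r$ and $m$ are arbitrary, $\mathbb S^r_+$ is the positive semidefinite
cone, and the $K_i$ are convex cones definable in a common o-minimal expansion
of the real field. The last condition admits all cones described by polynomials,
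exponentials, logarithms and real powers \cite{Wi}. The sets with a $1$-lift
are the spectrahedral shadows. Every finite combination of semidefinite,
second-order cone, power cone and relative entropy constraints gives a
$3$-lift.

\medskip
\noindent\textbf{Results.}
Our first theorem concerns two negative terms.

\begin{theorem}\label{th:neg}
Let $d\ge2$, let $\cB=\{(1,0),(0,1)\}$, and let $\cA$ consist of all other
points of $\N^2$ of degree at most $2d+1$. Let
$[0,1]^2\subseteq X\subseteq\R_+^2$. Then $P_X(\cA,\cB)$ has no $D$-lift for
$D=\binom{d+2}{2}-3$.
\end{theorem}

The cone itself has dimension $\binom{2d+3}{2}$. So even when LMIs of every
size are available, any exact description needs a further cone of
asymptotically at least a quarter of that dimension.

Our second theorem concerns the Newton simplex class. Write
$\cV_N=\{0,Ne_1,\dots,Ne_n\}$.

\begin{theorem}\label{th:pos}
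Let $D\ge1$.
\begin{enumerate}
\item Let $n\ge9D+1$, let $\cA=\cV_6\cup\{3e_1,3e_2\}$, and let $\cB$ consist
of all other points of $\N^n$ of degree at most $6$. Then $P(\cA,\cB)$ has no
$D$-lift.
\item There are $n<N$ and a set $X\subseteq\R^n_{>0}$, whose image under
$x\mapsto(x_1^N,\dots,x_n^N)$ is a parallelogram, such that
$P_X(\cV_N\cup\{(1,\dots,1)\},\{e_1,\dots,e_n\})$ has no $D$-lift.
\end{enumerate}
\end{theorem}

Thus the power cone formulation of \cite{AETW} cannot be replaced by any
$3$-lift once a single non-vertex term may be positive. By
Example~\ref{ex:simplex}, the same happens if $\cA$-convexity is replaced by
convexity and logarithmic convexity, even for $|\cB|=2$. Since $D$-lifts pass
to polyhedral sections, these conclusions persist if some signs are left
unrestricted. We do not decide the case of one positive non-vertex term on the
whole orthant.

The closest earlier result is due to Bodirsky, Kummer and Thom \cite{BKT}. They
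show that the nonnegative polynomials with a given support form a spectrahedral
shadow exactly when one substitution $x_i\mapsto x_i^N$ turns all of them into
sums of squares. They apply this to the Horn form, which has five negative
terms and five positive non-vertex terms. The obstructions of Fawzi \cite{Fa1},
Averkov \cite{Av} and Saunderson \cite{Sa} require a bound on the size of the
LMIs. Our proof of Theorem~\ref{th:pos} follows Scheiderer's idea \cite{Sch} of
magnifying a degenerate zero, and the task is to produce such a zero with so few
positive terms. Theorem~\ref{th:neg} uses a different obstruction, which comes
from a tangency outside the quadrant.

Section~\ref{se:prelim} turns lifts into invariant certificates.
Sections~\ref{se:neg} and~\ref{se:pos} prove the two theorems. In
Section~\ref{se:sx} we deduce a classification by the number of variables and
the number of negative terms.

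\section{Preliminaries}\label{se:prelim}

The word \emph{definable} refers to the o-minimal structure of the lift under
consideration. We use three standard facts \cite{vdD}. Elements of a definable
family of nonempty sets can be chosen definably. A bounded definable function
of one variable has a limit at infinity. A definable map on a nonempty open set
is continuous somewhere.

A \emph{$D$-system} on a definable set $\Omega$ is a tuple $(U;V_1,\dots,V_m)$
of finite-dimensional spaces of definable functions $\Omega\to\R$ with
$\dim V_i\le D$. It \emph{certifies} a function $f$ if
\begin{equation}\label{eq:cert}
 f=\sum_jF_j^2+\sum_{i=1}^m\phi_i
 \qquad\text{with }F_j\in U,\quad\phi_i\in V_i,\quad\phi_i\ge0 .
\end{equation}
At most $\dim U$ squares are needed. If a sequence of certified functions
converges pointwise, then the $F_j$ and $\phi_i$ are pointwise bounded. They
converge along a subsequence, so the limit is certified too.

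The first lemma is a version of the factorization theorem of \cite{GPT}. For
its use in semidefinite lower bounds, compare \cite{Sch,Fa2}.

\begin{lemma}\label{le:factor}
Let $C$ be a convex set of polynomials that are nonnegative on a semialgebraic
set $\Omega$. If $C$ has a $D$-lift, then one $D$-system on $\Omega$ certifies
all members of $C$.
\end{lemma}

\begin{proof}
Write $C=\pi(K\cap L)$ with $L$ affine. Replace $K$ by its smallest face
containing $K\cap L$, and work in the span of that face. This face is a product
of the same kind, and $L$ meets its relative interior. For $x\in\Omega$, the
function $z\mapsto\pi(z)(x)$ is nonnegative on $K\cap L$. Conic duality gives
$b(x)\ge0$ and $(B_0(x),\dots,B_m(x))\in K^*$ with
\[
 \pi(z)(x)=b(x)+\operatorname{tr}(z_0B_0(x))+\sum_{i=1}^m\langle z_i,B_i(x)\rangle
 \qquad(z\in K\cap L).
\]
Choose these definably in $x$. Let $U$ be spanned by $\sqrt b$ and the entries
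of $B_0^{1/2}$, and let $V_i$ be spanned by the coordinates of $B_i$. The trace
is the sum of the squared entries of $z_0^{1/2}B_0^{1/2}$, which
gives~\eqref{eq:cert}.
\end{proof}

Let $\G$ be one of the groups $(\R^2,+)$ and $(\R^2_{>0},\cdot)$. Functions on
subsets of $\G$ are extended by zero.

\begin{lemma}\label{le:limit}
Fix a $D$-system on $\G$ and a definable family of maps
$\delta_\tau:\G\to\G$, $\tau\gg0$. For each space $W$ of the system, let
$W^\delta$ consist of the real-valued pointwise limits
$\lim_{\tau\to\infty}F_\tau\circ\delta_\tau$, where $(F_\tau)$ is a definable
curve in $W$. The spaces $W^\delta$ form a $D$-system. It certifies every
real-valued pointwise limit $\lim f_\tau\circ\delta_\tau$, where $(f_\tau)$ is
a definable family of functions certified by the original system.
\end{lemma}

\begin{proof}
Clearly $W^\delta$ is a vector space of definable functions. If $k$ of its
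elements are linearly independent, then their values at suitable $k$ points
form an invertible matrix. The approximating elements of $W$ are then
independent for large $\tau$. Hence $\dim W^\delta\le\dim W$.

Choose decompositions~\eqref{eq:cert} of $f_\tau$ definably in $\tau$. For fixed
$x$, the values $F_{j,\tau}(\delta_\tau x)$ and $\phi_{i,\tau}(\delta_\tau x)$
are definable in $\tau$ and eventually bounded. So they converge.
\end{proof}

For semidefinite lifts and the multiplicative group, the next statement plays
the role of the criterion in \cite{BKT}.

\begin{prop}\label{pr:inv}
Let $\mathcal F$ be a $\G$-invariant set of functions certified by one
$D$-system on $\G$. Then $\mathcal F$ is certified by a $D$-system whose spaces
are $\G$-invariant. In additive coordinates $y$, where $y=\log x$ in the
multiplicative case, every element of such a space $W$ has the form
\begin{equation}\label{eq:exppol}
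 \sum_{\alpha\in\Lambda}q_\alpha(y)\exp\langle\alpha,y\rangle
\end{equation}
with $\Lambda\subseteq\R^2$, $|\Lambda|\le\dim W$, and nonzero polynomials
$q_\alpha$ of degree less than $\dim W$.
\end{prop}

\begin{proof}
We use multiplicative notation. Let $\delta_\tau$ be translation by $\tau$ in
the first coordinate. Apply Lemma~\ref{le:limit} with
$f_\tau=f\circ\delta_\tau^{-1}$ for $f\in\mathcal F$. The new system certifies
$\mathcal F$. If $F=\lim F_\tau\circ\delta_\tau$, then
$F\circ\delta_c=\lim F_{\tau/c}\circ\delta_\tau$, so its spaces are invariant
in the first coordinate. Repeat this in the second coordinate. The first
invariance survives because translations commute.

The representation $\G\to\operatorname{GL}(W)$ is definable. It is therefore
continuous at one point, and hence everywhere. So it equals
$\exp(y_1M_1+y_2M_2)$ for commuting operators $M_1,M_2$. A nonreal eigenvalue
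$a+ib$ of $M_k$ would give a definable function $\exp(ay_k)\sin(by_k)$ with an
infinite discrete zero set. Thus all eigenvalues are real. Decomposing $W$ into
joint generalized eigenspaces gives~\eqref{eq:exppol}.
\end{proof}

We call any function of the form~\eqref{eq:exppol} an \emph{exponential
polynomial} with \emph{exponents} $\Lambda$. Its growth bounds its exponents.
Indeed, for suitable fixed $y_2$, a nonzero exponential polynomial is
asymptotic to $cy_1^k\exp(ay_1)$ as $y_1\to+\infty$, where $c\ne0$ and $a$ is
the largest first coordinate of an exponent. Analogous statements hold for
$y_1\to-\infty$ and for $y_2$.

\section{Polynomials with two negative terms}\label{se:neg}

We deform a polynomial $wg^2$, where the line $w=0$ is tangent to the curve
$g=0$. The deformation moves the curve with a velocity that has a pole at the
point of tangency. A certificate would have to cancel this pole with a function
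bounded by $\sqrt w$, and we show that this is impossible.

Fix $d\ge2$ and $D=\binom{d+2}2-3$. For a large integer $c$, put
\[
 w=c+x_1+x_2,\qquad v=x_1-x_2,\qquad g_*=(1-x_1-x_2)w^{d-1}.
\]
With $r=x_1+x_2$ we have $wg_*^2=(1-r)^2(c+r)^{2d-1}$. Regard its coefficients
as polynomials in $c$. The coefficient of $r$ has leading term $-2c^{2d-1}$,
and for $2\le j\le2d+1$ that of $r^j$ has leading term
$\binom{2d-1}{j-2}c^{2d+1-j}$. So the coefficients of $wg_*^2$ are strictly
positive on $\cA$ and strictly negative on $\cB$.

Let $\mathcal G$ be the space of polynomials of degree at most $d$ that, written
in the coordinates $(w,v)$, contain neither the monomial $1$ nor the monomial
$v$. It is defined over $\Q$, has dimension $D+1$ and contains $g_*$. Its
elements have the form
\begin{equation}\label{eq:g}
 g=wG-v^2H,\qquad \deg G\le d-1,\quad H\in\R[v],\quad\deg H\le d-2 .
\end{equation}

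\begin{lemma}\label{le:g}
There is $g\in\mathcal G$ with the following properties.
\begin{enumerate}
\item The coefficients of $wg^2$ are positive on $\cA$ and negative on $\cB$.
\item $g$ has a zero in $\R^2_{>0}$ at which $\partial g/\partial x_2\ne0$.
\item $g$ is irreducible over $\C$, $H\ne0$, and each of $g(x_1,0)$ and
$g(0,x_2)$ has a simple nonzero complex root.
\item $g$ divides no nonzero Laurent polynomial with at most $D$ terms.
\end{enumerate}
\end{lemma}

\begin{proof}
Properties (1) and (2) hold near $g_*$. Choose $g$ near $g_*$ so that its
coordinates in a rational basis of $\mathcal G$ are algebraically independent
over $\Q$. Then $g$ lies in no proper subvariety defined over $\Q$. The space
$\mathcal G$ contains the irreducible polynomial $w-v^d$ of degree $d$. Its
restriction to either axis contains all multiples of $c+x_i$ of degree at most
$d$, as well as $x_i^2$, and hence all polynomials of degree at most $d$. This
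gives (3).

Suppose that $g$ divides a Laurent polynomial $\phi$ with at most $D$ terms,
one of whose coefficients is $1$. The coefficients of $\phi$ lie in an
algebraically closed field $\Bbbk\subseteq\C$ of transcendence degree at most
$D-1$. The irreducible factors of $\phi$ over $\Bbbk$ stay irreducible over
$\C$, so a scalar multiple of $g$ is defined over $\Bbbk$. But the ratios of
the coefficients of $g$ generate a field of transcendence degree $D$. This
proves (4).
\end{proof}

Fix such a $g$. By sorting exponents modulo $\Z^2$, we can write an exponential
polynomial on $\R^2_{>0}$ uniquely as a finite sum
\[
 F=\sum_{\gamma\in[0,1)^2,\ \kappa\in\N^2}x^\gamma(\log x)^\kappa F_{\gamma,\kappa}(x)
\]
with Laurent polynomials $F_{\gamma,\kappa}$. We call these the
\emph{components} of $F$.

\begin{lemma}\label{le:div}
If an exponential polynomial $F$ vanishes on a smooth arc of $\{g=0\}$ in
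$\R^2_{>0}$, then $g$ divides every component of $F$.
\end{lemma}

\begin{proof}
Let $Z$ be the smooth locus of $\{g=0\}$ in $(\C^*)^2$. It is connected because
$g$ is irreducible. Its preimage $\widetilde Z\subseteq\C^2$ under the
coordinatewise exponential is a covering of $Z$, whose monodromy is given by
the winding numbers of $x_1$ and $x_2$. By Lemma~\ref{le:g}(3), small loops
around suitable points of the curve on the two axes have winding numbers $(1,0)$
and $(0,1)$. So $\widetilde Z$ is a connected Riemann surface.

By the identity theorem, the entire function $y\mapsto F(\exp y)$ vanishes on
$\widetilde Z$. For $y\in\widetilde Z$ and all $k\in\Z^2$ we obtain
\[
 \sum_{\gamma,\kappa}\exp\langle\gamma,y+2\pi ik\rangle\,(y+2\pi ik)^\kappa\,
 F_{\gamma,\kappa}(\exp y)=0 .
\]
Different $\gamma$ give different characters of $\Z^2$, and the polynomials
$(y+2\pi ik)^\kappa$ in $k$ are linearly independent. Hence their products are
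linearly independent functions on $\Z^2$. So each $F_{\gamma,\kappa}$ vanishes
on $Z$ and is divisible by $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
Suppose that $P_X(\cA,\cB)$ has a $D$-lift. By Lemma~\ref{le:factor}, one
$D$-system certifies on $(0,1)^2$ all members of the subcone $P(\cA,\cB)$. This
subcone is invariant under $\G=\R^2_{>0}$. For a member $p$, apply
Lemma~\ref{le:limit} with $\delta_\tau(x)=x/\tau$ to the restrictions of
$p(\tau x)$ to $(0,1)^2$. We get one system certifying $P(\cA,\cB)$ on all of
$\G$. By Proposition~\ref{pr:inv}, we may take this system $(U;V_1,\dots,V_m)$
to be invariant.

\emph{Step 1: the deformation.}
For $0<\eps\le1$ and a constant $M$, put
\[
 p_\eps=wg^2-2\eps gvH+\eps^2GH+M\eps^3w^{2d+1},\qquad q_\eps=wg-\eps vH .
\]
Using $wG=g+v^2H$ and then $g=(q_\eps+\eps vH)/w$, we find
\begin{equation}\label{eq:square}
\begin{split}
 wp_\eps&=q_\eps^2+\eps^2gH+M\eps^3w^{2d+2}\\
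 &=\Bigl(q_\eps+\frac{\eps^2H}{2w}\Bigr)^2
 +\eps^3\Bigl(Mw^{2d+2}+\frac{vH^2}{w}-\frac{\eps H^2}{4w^2}\Bigr).
\end{split}
\end{equation}
On $\R_+^2$ we have $w\ge1$ and $|v|\le w$. So the last bracket is nonnegative
for a sufficiently large $M$, independent of $\eps$. Since
$\deg p_\eps\le2d+1$, Lemma~\ref{le:g}(1) shows that $p_\eps\in P(\cA,\cB)$ for
small $\eps$.

By Lemma~\ref{le:g}(2) and the implicit function theorem, there are arcs
$\zeta_\eps(t)$ in $\R^2_{>0}$, analytic in $(t,\eps)$ for $t$ in an interval
and $\eps$ near $0$, on which $q_\eps=0$. Let $\Gamma$ be the arc $\zeta_0$,
which lies on $\{g=0\}$. By~\eqref{eq:square},
\begin{equation}\label{eq:arc}
 g=\eps vH/w\quad\text{and}\quad p_\eps=O(\eps^3)\qquad\text{at }\zeta_\eps(t).
\end{equation}

\emph{Step 2: the limit certificate.}
Write $p_\eps=\sum_jF_{j,\eps}^2+\sum_i\phi_{i,\eps}$ as in~\eqref{eq:cert}.
Along a sequence $\eps\to0$, these functions converge in their spaces, and
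\[
 wg^2=\sum_jF_j^2+\sum_i\phi_i,\qquad\phi_i\ge0 .
\]
All $F_j$ and $\phi_i$ vanish on $\Gamma$, so their components are divisible
by $g$. Each $\phi_i$ has at most $D$ exponents, so Lemma~\ref{le:g}(4) gives
$\phi_i=0$. Hence $F_j=gh_j$ for exponential polynomials $h_j$ with
$\sum_jh_j^2=w$.

Fix $j$ with $h_j\ne0$. The bound $|h_j|\le\sqrt w$ confines the exponents of
$h_j$ to $[0,\frac12]^2$. Therefore all components of $h_j$ are constants.

\emph{Step 3: the first-order term.}
The convergence $F_{j,\eps}\to F_j$ takes place in a finite-dimensional space
of analytic functions, so the derivatives converge locally uniformly. By the
first part of~\eqref{eq:arc},
\[
 \frac{F_{j,\eps}(\zeta_\eps(t))-F_{j,\eps}(\zeta_0(t))}{\eps}
 \longrightarrow\frac{d}{d\eps}\Big|_{\eps=0}(gh_j)(\zeta_\eps(t))
 =\frac{h_jvH}{w}(\zeta_0(t)).
\]
By the second part, $F_{j,\eps}(\zeta_\eps(t))=O(\eps^{3/2})$. So
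$-F_{j,\eps}/\eps$ converges pointwise on $\Gamma$ to $h_jvH/w$. The
finite-dimensional space $U|_\Gamma$ is closed under pointwise limits. Hence
there is $R\in U$ such that $h_jvH-wR$ vanishes on $\Gamma$.

Apply Lemma~\ref{le:div} to this function, at an index where the component of
$h_j$ is a constant $\lambda\ne0$. We obtain Laurent polynomials $R_0,Q$ with
\[
 \lambda vH-wR_0=gQ .
\]
On the line $w=0$ we have $g=-v^2H$, so $\lambda=-vQ$ there. But $Q$ is regular
at the point $w=v=0$, which is $x=(-c/2,-c/2)$. Thus $\lambda=0$, a
contradiction.
\end{proof}

\begin{example}\label{ex:simplex}
For $d=2$ and $c=6$, the polynomial $wg_*^2$ is the quintic of
Example~\ref{ex:intro}, and $D=3$. So no combination of semidefinite, power and
exponential cones recognizes the nonnegative quintics with its sign pattern.

Here $|\cA|=19$. Multiply each of the $16$ monomials with exponent in $\cA$,
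other than $1,x_1^5,x_2^5$, by its own new variable. Then $\cA$ becomes the
vertex set of a simplex in $\R^{18}$ containing $\cB$. Over
$X=\R_+^2\times\{1\}^{16}$ the cone is unchanged, so it has no $3$-lift. The same holds over the compact set
$[0,1]^2\times\{1\}^{16}$. Both sets are convex and logarithmically convex, like
the set $\R_+\times\{1\}$ in \cite[Example~2.1]{AETW}.
\end{example}

\section{Polynomials with Newton simplex}\label{se:pos}

Let $a$ be the smallest odd integer with $a\ge3D$. Let $\mathcal S$ be the set
of strictly positive polynomials on $\R^2$ of the form
\[
 q(s)+r(y)-bsy,\qquad b>0,\quad q,r\text{ monic},\quad\deg q=2a,\quad\deg r=4 .
\]
We first show that $\mathcal S$ cannot be certified, and then find it as a limit
inside the cones of Theorem~\ref{th:pos}. Nonnegative polynomials of this
``separable plus quadratic'' type need not be sums of squares, as shown by
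Ahmadi, Dibek and Hall \cite{ADH}. We need a stronger statement.

\begin{lemma}\label{le:spq}
No $D$-system on $\R^2$ certifies all members of $\mathcal S$.
\end{lemma}

\begin{proof}
The set $\mathcal S$ is translation invariant, so by Proposition~\ref{pr:inv}
it suffices to exclude invariant systems. Take a polynomial $q$ of degree $2a$
with $q(s)\ge3|s|^{4/3}$ on $\R$, and with equality at $s=k^3$ for
$k=1,\dots,a$. To get one, interpolate values and first derivatives at these
points and add a large multiple of $\prod_k(s-k^3)^2$. By the AM/GM inequality,
\[
 S_0=q(s)+y^4-4sy
\]
is nonnegative, and it vanishes at the points $(k^3,k)$. After rescaling $s$,
it is a limit of members of $\mathcal S$. So it suffices to show that
$S_0$ has no decomposition~\eqref{eq:cert} in an invariant system.

In such a decomposition all summands have polynomial growth. Hence the $F_j$
and $\phi_i$ are polynomials, and $\deg\phi_i<D$. The polynomial
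$\phi_i(y^3,y)$ has $a$ zeros and degree less than $a$, so it is zero. Being
nonnegative, $\phi_i$ is divisible by $(s-y^3)^2$. But $0\le\phi_i\le S_0$ gives
$\deg_y\phi_i\le4$. Thus $\phi_i=0$.

Write $F_j=A_j(s)+B_j(s)y+C_j(s)y^2$. Comparing powers of $y$ gives
\[
 \sum_jC_j^2=1,\qquad\sum_jB_jC_j=0,\qquad
 \sum_j(B_j^2+2A_jC_j)=0,\qquad\sum_jA_j^2=q .
\]
So the $C_j$ are constants and $\deg A_j\le a$. The polynomial
$\omega=-\sum_jA_jC_j=\frac12\sum_jB_j^2$ is nonnegative and has degree at most
$a$. Since $a$ is odd, its degree is at most $a-1$, and its coefficient of
$s^{a-1}$ is nonnegative.

On the other hand, $\sum_jC_jF_j=y^2-\omega(s)$ vanishes at the zeros of $S_0$.
So $\omega$ interpolates $s^{2/3}$ at $a$ positive points. Its coefficient of
$s^{a-1}$ therefore has the sign of the $(a-1)$-st derivative of $s^{2/3}$.
This sign is negative, because $a-1\ge2$ is even.
\end{proof}

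Give the coordinates $\xi_1,\xi_2$ of $\R^2$ the weights $2$ and $a$, and put
$\|\xi\|=|\xi_1|^{1/2}+|\xi_2|^{1/a}$. Let $\mathcal M$ consist of the monomials
$\xi_1^j$ for $0\le j\le2a$, $\xi_2^j$ for $1\le j\le4$, and $\xi_1\xi_2$. The
largest weight $4a$ is attained only by $\xi_1^{2a}$ and $\xi_2^4$.

\begin{lemma}\label{le:local}
Let $\Omega\subseteq\R^2$ be a semialgebraic neighborhood of $0$. For
$\fm\in\mathcal M$, let $u_\fm$ be a continuous semialgebraic function on
$\Omega$ with $u_\fm=\fm+o(\|\xi\|^{\wt\fm})$ as $\xi\to0$. Put
$f_*=u_{\xi_1^{2a}}+u_{\xi_2^4}$. Suppose that outside each neighborhood of $0$,
the function $f_*$ is positive and all ratios $u_\fm/f_*$ are bounded. Then, for
any $\eta>0$, no $D$-system on $\Omega$ certifies all nonnegative functions of
the form
\begin{equation}\label{eq:pert}
 f_*+\sum_{\wt\fm<4a}\sigma_\fm u_\fm,\qquad|\sigma_\fm|<\eta,\quad
 \sigma_{\xi_1\xi_2}\le0 .
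\end{equation}
\end{lemma}

\begin{proof}
For $S=\sum_\fm S_\fm\fm\in\mathcal S$, put
\[
 \widehat S(\xi,\eps)=\sum_\fm S_\fm\eps^{4a-\wt\fm}\fm(\xi),\qquad
 f_\eps=\sum_\fm S_\fm\eps^{4a-\wt\fm}u_\fm .
\]
The polynomial $\widehat S$ is weighted homogeneous, and it is positive when
$\eps\ge0$ and $(\xi,\eps)\ne0$. So $\widehat S\ge c(\|\xi\|+\eps)^{4a}$ for
some $c>0$. The quotient $(f_\eps-\widehat S)/(\|\xi\|+\eps)^{4a}$ tends to $0$
as $\xi\to0$, uniformly in $\eps>0$. Hence $f_\eps\ge0$ on a neighborhood of $0$
that does not depend on $\eps$. Outside this neighborhood,
$f_\eps=(1+O(\eps))f_*$ uniformly. So for small $\eps$, the function $f_\eps$ is
nonnegative and of the form~\eqref{eq:pert}.

Finally, $\eps^{-4a}f_\eps(\eps^2s,\eps^ay)\to S(s,y)$ pointwise. If one system
certified all these $f_\eps$, then Lemma~\ref{le:limit} with $\eps=1/\tau$ would
give a system certifying $\mathcal S$. This contradicts Lemma~\ref{le:spq}.
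\end{proof}

By Descartes' rule, a nonnegative univariate polynomial with three positive
terms has no positive zero of order above four. The next lemma circumvents this
bound with the functions
\[
 \varphi_0=t^{1/2},\qquad\varphi_1=t,\qquad
 \varphi_\theta=(\theta+(1-\theta)t)^{3/2}\quad(0<\theta<1).
\]
Each $\varphi_\theta$ with $0<\theta<1$ costs one new variable, but no positive
non-vertex term, since
\begin{equation}\label{eq:aux}
 -\varphi_\theta(t)=\min_{z\ge0}\
 \Bigl(\tfrac12z^3-\tfrac32z(\theta+(1-\theta)t)\Bigr).
\end{equation}

\begin{lemma}\label{le:flat}
For each $k\ge1$ there are a set $J\subseteq[0,1]$ with $0,1\in J$ and
$|J|\le3k$, and a function
\[
 f(t)=c_0+c_1t^{3/2}+c_2t^{3/4}-\sum_{\theta\in J}b_\theta\varphi_\theta(t),
 \qquad c_2>0,\quad b_\theta>0,
\]
with the following properties.
\begin{enumerate}
\item $f=(t-1)^{2k+2}+O(|t-1|^{2k+3})$ near $t=1$. Outside each neighborhood of
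$1$, the ratio $f/(1+t^{3/2})$ has a positive lower bound.
\item Every polynomial of degree at most $2k+1$ is the Taylor polynomial of that
order at $t=1$ of a linear combination of $1$, $t^{3/2}$ and the
$\varphi_\theta$, $\theta\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $Lf=t^2(t^{-1/2}f')'$ has kernel spanned by $1$ and $t^{3/2}$. Put
$\rho=1/t-1$ and $E_\theta=(1+\theta\rho)^{-1/2}$. Differentiation gives
\[
 L\varphi_0=-\tfrac12E_0,\qquad L\varphi_1=-\tfrac12E_1,\qquad
 L\varphi_\theta=-\tfrac34\theta(1-\theta)E_\theta\quad(0<\theta<1),
\]
and $Lt^{3/4}=-\frac9{16}t^{1/4}$. Let $\mu$ be the probability measure on
$[0,1]$ with density proportional to $(\theta(1-\theta))^{-3/4}$. Euler's
integral for the hypergeometric function gives
\[
 \int E_\theta\,d\mu={}_2F_1(\tfrac12,\tfrac14;\tfrac12;-\rho)
 =(1+\rho)^{-1/4}=t^{1/4}.
\]

Let $\mu_k$ be the Gauss--Lobatto quadrature rule for $\mu$ with $k+1$ nodes
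\cite[Section~1.4]{Ga}. Its weights are positive and its nodes include $0$ and
$1$. There is $C_k>0$ such that, for every smooth $h$,
\[
 \int h\,d\mu_k-\int h\,d\mu=C_kh^{(2k)}(\theta_0)\qquad\text{for some }\theta_0\in[0,1].
\]
The derivative $\partial_\theta^{2k}E_\theta$ is a positive multiple of
$\rho^{2k}(1+\theta\rho)^{-1/2-2k}$. Let $\nu=\frac12(\mu_k+\mu_{2k})$, and let
$J$ be its support, so that $2k+1\le|J|\le3k$. Then
$\int E_\theta\,d\nu-t^{1/4}$ is positive for $t\ne1$ and vanishes to order
exactly $2k$ at $t=1$. Define $f$ by
\[
 Lf=\int E_\theta\,d\nu-t^{1/4},\qquad f(1)=f'(1)=0 .
\]
It has the required form and vanishes to order exactly $2k+2$ at $t=1$. The
function $t^{-1/2}f'$ is strictly increasing and vanishes at $1$. After
rescaling $f$, this gives (1).

Prescribing the Taylor polynomial of order $2k+1$ of a function $u$ at $t=1$
amounts to prescribing $u(1)$, $u'(1)$ and the first $2k$ Taylor coefficients of
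$Lu$ in $\rho$. The kernel of $L$ takes care of the first two data. The
coefficient of $\rho^j$ in $E_\theta$ is $\binom{-1/2}{j}\theta^j$. Since
$|J|\ge2k$, the Vandermonde determinant gives (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
(1) Apply Lemma~\ref{le:flat} with $k=a-1$ in a variable $t_1$ and with $k=1$ in
a variable $t_2$. This gives $f_1,J_1$ and $f_2,J_2$. Put $\xi_i=t_i-1$ and
$\Omega=\{t_1,t_2>0\}$. Take
\[
 u_{\xi_1^{2a}}=f_1(t_1),\qquad u_{\xi_2^4}=f_2(t_2),\qquad
 u_{\xi_1\xi_2}=4(\sqrt{t_1}-1)(\sqrt{t_2}-1),
\]
and choose the other $u_\fm$ by Lemma~\ref{le:flat}(2). All these functions are
$O(1+t_1^{3/2}+t_2^{3/2})$, so the hypotheses of Lemma~\ref{le:local} hold. For
small $\eta$, each function~\eqref{eq:pert} has the form
\[
 f=c_0+\sum_{i=1}^2\Bigl(c_it_i^{3/2}+c_i't_i^{3/4}
 -\sum_{\theta\in J_i}b_{i,\theta}\varphi_\theta(t_i)\Bigr)-b\sqrt{t_1t_2}
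\]
with $c_i'>0$, $b_{i,\theta}>0$ and $b\ge0$.

For $0<\theta<1$, replace $-\varphi_\theta(t_i)$ by the expression minimized
in~\eqref{eq:aux}, using a new variable $z=x_l^2$ each time. Put $t_i=x_i^4$.
The result is a polynomial $p$ in at most $3a-2\le9D+1$ variables. Apart from
$1$, the sixth powers, $x_1^3$ and $x_2^3$, its monomials are
\[
 x_i^2,\quad x_i^4,\quad x_1^2x_2^2,\quad x_l^2,\quad x_l^2x_i^4
 \qquad(i\le2<l),
\]
and these have nonpositive coefficients. If $f\ge0$, then $p\ge0$ on $\R_+^n$
by~\eqref{eq:aux}. Its coefficients on $\cV_6$ are then nonnegative, so
$p\in P(\cA,\cB)$.

The minimizers $z=(\theta+(1-\theta)t_i)^{1/2}$ do not depend on $f$. Hence
$f=p\circ\chi$ for one fixed semialgebraic map $\chi:\Omega\to\R_+^n$. A
$D$-lift of $P(\cA,\cB)$ would give a $D$-system by Lemma~\ref{le:factor}, and
its pullback under $\chi$ would contradict Lemma~\ref{le:local}.

(2) Here a \emph{jet} is a Taylor polynomial of order $2a$ at $0\in\R^2$. The
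jets of $1$ and of the functions $\log(1+\ell)$, for linear forms $\ell$, span
all jets. Indeed, by scaling $\ell$, a functional annihilating them annihilates
each $\ell^j$, and such powers span the polynomials. Choose
$\ell_1,\dots,\ell_n$ so that $1$ and the $\log(1+\ell_i)$ give a basis, and put
$x_i(\xi)=(1+\ell_i(\xi))^{1/N}$. As $N\to\infty$, the jets satisfy
\[
 N(x_i-1)\to\log(1+\ell_i),\qquad N(x_1\cdots x_n-1)\to\sum_i\log(1+\ell_i).
\]
So for a large $N>n$, the jets of $1,x_1,\dots,x_n$ form a basis, and there are
numbers $b_i$ close to $1$ for which
\[
 f_0=x_1\cdots x_n-\sum_ib_ix_i+\Bigl(\sum_ib_i-1\Bigr)
\]
has zero jet. The constant in brackets is positive.

Let $u_\fm$ be the combination of $1,x_1,\dots,x_n$ with jet $\fm$, and add a
large multiple of $f_0$ to $u_{\xi_2^4}$. Terms of degree above $2a$ have weight
above $4a$. Hence Lemma~\ref{le:local} applies on a small closed square $\Omega$
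around $0$. For small $\eta$, every function~\eqref{eq:pert} equals
$c_0+c\,x_1\cdots x_n-\sum_ic_ix_i$ with $c_0,c,c_i>0$. Let $X=x(\Omega)$. Its
image under $x\mapsto(x_1^N,\dots,x_n^N)$ is the parallelogram
$\{(1+\ell_i(\xi))_i:\xi\in\Omega\}$. Lemmas~\ref{le:factor}
and~\ref{le:local} exclude a $D$-lift as before.
\end{proof}

\section{Connections to the semidefinite extension degree}\label{se:sx}

The \emph{semidefinite extension degree} $\sxdeg(C)$ of a convex set $C$ is the
smallest $r$ such that $C$ is a linear image of a set defined by finitely many
LMIs of size $r$ \cite{Av}. It is $\infty$ if there is no such $r$. Together
with known results, Theorem~\ref{th:neg} gives an analogue of the
Hilbert--Scheiderer classification, with the number of negative terms in place
of the degree.

\begin{theorem}\label{th:class}
Let $n,k\ge1$. The maximum of $\sxdeg P(\cA,\cB)$ over all disjoint finite
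$\cA,\cB\subseteq\N^n$ with $|\cB|\le k$ equals
\[
 2\ \text{ if }k=1,\qquad k+1\ \text{ if }n=1,\qquad\infty\ \text{ if }n,k\ge2 .
\]
\end{theorem}

\begin{proof}
The last case follows from Theorem~\ref{th:neg}. For $k=1$, every member of
$P(\cA,\cB)$ is a sum of monomials and nonnegative circuit polynomials on the
same signed support \cite{MCW,Wa}. The cones of such circuit polynomials have
lifts with LMIs of size two \cite[Section~6]{Av}. This gives the upper bound.

For $n=1$ we use two results of Averkov and Scheiderer
\cite[Corollaries~3.3 and~4.1]{AS}. First, if $p$ spans an extreme ray of the
cone of polynomials that are nonnegative on $\R_+$ and supported in the support
$J$ of $p$, then $p$ has at least $|J|-1$ positive roots, counted with
multiplicity. Second, the sums of nonnegative polynomials with at most $2k+1$
terms and bounded degree form a cone $\Sigma$ with $\sxdeg\Sigma\le k+1$.

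Let $p$ span an extreme ray of $P(\cA,\cB)$. Small perturbations within its
support preserve the signs, so the first result applies. By Descartes' rule,
$p$ has at most $2k$ positive roots, and hence at most $2k+1$ terms. So
$P(\cA,\cB)$ is a polyhedral section of $\Sigma$, which gives the upper bound
$k+1$.

For the lower bounds, take $\cA=\{0,2,\dots,2k\}$ and $\cB=\{1,3,\dots,2k-1\}$.
For every $k$-element set $T\subseteq\R_{>0}$, the cone $P(\cA,\cB)$ contains
$\prod_{z\in T}(x-z)^2$, which vanishes exactly on $T$. By
\cite[Theorem~2]{Av}, a closed convex cone of nonnegative polynomials with this
property has $\sxdeg>k$.
\end{proof}

So LMIs of size three, which describe \cite[Example~2.1]{AETW}, suffice for all
univariate polynomials with two negative terms. With a second variable, no size
suffices.

\section{Outlook}

The results above concern exact descriptions of a whole cone. They imply that
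no hierarchy built from semidefinite, power and exponential cones is exact at a
fixed level on the classes considered. They do not exclude convergent
hierarchies, or certificates for individual polynomials.

Theorem~\ref{th:pos} leaves one case open. If $\cA$ consists of the vertices of
a simplex and one further point, is $P(\cA,\cB)$ always a spectrahedral shadow?
It would also be interesting to know whether degree five is the smallest
possible in Theorem~\ref{th:neg}.

\end{document}
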